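# Concave, then convex – the shape of the three-moments frontier at a given mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allow unrestricted short sales, fix the expected return, and let $S$ be the highest skewness (third central moment) attainable at each level of variance. For any number of assets with a non-singular covariance matrix, we prove that $S$ is concave up to a threshold and strictly convex beyond it; either part may be absent. Among portfolios with a given mean, the variance–skewness trade-off therefore has at most two pieces. Where $S$ is strictly concave, the optimal portfolio is unique and analytic, with bounds that do not involve the number of assets, and $S$ obeys a sharp third-order inequality. On the convex part, by contrast, every analytic algebraic arc with positive second derivative is, locally, the exact frontier of some market.

*JEL classification:* C61; C65; G11

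*Keywords:* Efficient set; Hidden convexity; Higher moments; Portfolio choice; Skewness.

## 1. Introduction

The frontier of Markowitz (1952) has the same shape in every market. That certainty seems to be lost once a preference for skewness is admitted, as in Kraus and Litzenberger (1976). Athayde and Flôres (2004) showed that the three-moments frontier with short sales is a cone, so that a single plane section determines it. They cut the cone at a given variance, and found curves with several peaks and efficient sets that break apart. Later work has computed and drawn the frontier (Briec et al., 2007; Kerstens et al., 2011), obtained it in closed form for a family of distributions (Mencía and Sentana, 2009), identified convex scalarisations of a four-moments version (Steenkamp, 2023), and counted complex critical portfolios for independent assets (Horobeţ, 2025).

We ask whether the cone obeys any law of curvature valid in all markets, and how much freedom such a law leaves. The answer appears when the cone is cut at a given *mean*. Maximum skewness, as a function of variance, changes curvature at most once, and only from concave to convex. The assumptions are finite third moments, a non-singular covariance matrix and no position limits.

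The two arcs so obtained are of opposite natures. Along the strictly concave one, which starts at the Markowitz portfolio, the optimum is unique and never jumps. This arc is so rigid that strictly concave limits of frontiers remain analytic, even if the number of assets grows without bound. On the convex arc, the only local restrictions at an analytic point are algebraicity and a positive second derivative, provided the number of assets may be chosen freely.

Mathematically, we study the maximum of a cubic polynomial on a sphere as a function of the squared radius. For a quadratic polynomial this function is concave, by the theory of the trust-region subproblem (Moré and Sorensen, 1983). For cubics, Ahmadi and Zhang (2022) proved that the unconstrained local optima form a convex set and can be found by semidefinite programming. Cartis and Zhu (2025) gave necessary conditions and sufficient conditions for global optimality under quartic regularisation, and Lasserre (2026) exhibited families of cubic forms without spurious optima on the sphere. We borrow the use of chords of the sphere from this literature. To our knowledge, it contains no description of how the optimal value of a general cubic bends as the radius varies.

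Section two sets the notation and states two lemmas. Section three proves the curvature law, and section four studies each arc. Examples follow in section five. Section six returns to the efficient set and the isovariance curves, and section seven concludes.

## 2. Preliminaries: notation and two lemmas

### 2.1 Notation

A *market* consists of a riskless asset and $n\ge2$ risky ones, with mean excess returns $x\neq0$, positive definite covariance matrix $M_2$ and $n\times n^2$ co-skewness matrix $M_3$. Risky weights $\alpha\in\mathbb R^n$ have mean $\alpha^Tx$, variance $\alpha^TM_2\alpha$ and skewness $\alpha^TM_3(\alpha\otimes\alpha)$.

Fix the mean $R$. With $A_0=x^TM_2^{-1}x$, the Markowitz portfolio is $\alpha_R=RM_2^{-1}x/A_0$. Put $m=n-1$ and choose an $n\times m$ matrix $D$ with $x^TD=0$ and $D^TM_2D=I$. The portfolios with mean $R$ are the vectors $\alpha_R+Dz$, $z\in\mathbb R^m$. Their variance is $R^2/A_0+|z|^2$, and their skewness is a polynomial

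$$P(z)=P(0)+b\cdot z+Q(z)+C(z),$$

with $Q$ a quadratic and $C$ a cubic form. The *frontier* is the continuous function

$$S(v)=\max_{|z|^2=v}P(z),\qquad v\ge0, \tag{1}$$

where $v$ is the variance in excess of Markowitz's. A maximiser in (1) is called *optimal at $v$*. The Lagrangian is $L_\lambda(z)=P(z)-\lambda|z|^2$. Further linear equality constraints, such as a budget constraint in the absence of the riskless asset, lead to the same problem with a smaller $m$.

Every polynomial $P$ of degree at most three comes from a market. To see this, write the cubic form $T$ with $T(1,z)=P(z)$ as a sum of cubes $\sum_j(u_j\cdot\alpha)^3$. Take independent two-valued variables $X_j$ with mean $0$, small variance $\varepsilon$ and third moment $1$. Let the excess returns be $(1,0,\dots,0)^T+\sum_jX_ju_j$, plus an independent centred Gaussian vector with covariance $I-\varepsilon\sum_ju_ju_j^T$. Then $M_2=I$, and $R=1$ gives $P$.

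Two elementary facts will be used.

**(A)** If $z$ is optimal at $v>0$, the smooth function $u\mapsto P(\sqrt{u/v}\,z)$ lies below $S$ and touches it at $v$. Hence $S$ has no concave corner.

**(B)** If a polynomial of degree at most three has a local maximum with negative definite Hessian, it has no other local maximum. Indeed, it would be constant on the line through the two points (cf. Ahmadi and Zhang, 2022).

### 2.2 Two lemmas

**Chord Lemma:** *If $v>0$ and $S(u)\le S(v)+\lambda(u-v)+o((u-v)^2)$ as $u\to v$, THEN*

$$S(u)\le S(v)+\lambda(u-v)\quad\text{for all }0\le u\le v.$$

*Proof:* Let $z$ be optimal at $v$, let $|z+d|^2<v$, and put $p(t)=L_\lambda(z+td)-L_\lambda(z)$. Since $L_\lambda(z+td)\le S(u)-\lambda u$ for $u=|z+td|^2$, the hypothesis gives $p(t)\le o(t^2)$ as $t\to0$. Hence $p(t)=t^2(p_2+p_3t)$ with $p_2\le0$.

The line meets the sphere again at some $t_1>1$, where optimality of $z$ gives $p_2+p_3t_1\le0$. The affine function $p_2+p_3t$ is then non-positive at $t=1$. Thus $L_\lambda(z+d)\le L_\lambda(z)$ throughout the ball, which is the claim. ∎

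A function $f$ is *algebraic* if $\Pi(v,f(v))\equiv0$ for some non-zero real polynomial $\Pi$. We use the following standard facts (Bochnak et al., 1998, chapters 2 and 8). The maximum or minimum of a semialgebraic function over a compact semialgebraic set is semialgebraic in the parameters. A semialgebraic function of one variable is algebraic, and analytic outside a finite set. An analytic algebraic function is locally semialgebraic.

**Value Lemma:** *If $\varphi$ is analytic and algebraic near $0\in\mathbb R$, THEN there are an integer $k$, a polynomial $B(a,\xi)$ of degree at most four on $\mathbb R\times\mathbb R^k$, and a continuous map $\xi(a)$ with $\xi(0)=0$, such that near the origin*

$$B(a,\xi)\le\varphi(a),\qquad B(a,\xi(a))=\varphi(a).$$

*Proof:* See the Appendix.

## 3. Maximum skewness at a given mean

In what follows, intervals are understood to be intersected with $[0,\infty)$.

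**Proposition 1:** *Take any market and any mean. THEN there are $0\le v_1\le v_2\le\infty$ such that:*

*i) $S$ is concave on $[0,v_2]$ and convex on $[v_1,\infty)$, hence affine on $[v_1,v_2]$;*

*ii) on $(0,v_1)$ the optimal portfolio is unique and analytic in $v$, and $S''<0$;*

*iii) $S$ is strictly convex on $[v_2,\infty)$, and $S''(v)>0$ at every $v>v_2$ where $S$ is twice differentiable;*

*iv) $v_1>0$ if and only if $b\ne0$, and $v_2<\infty$ if and only if $C\neq0$.*

*Proof:* Call $v>0$ *supported, with slope $\lambda$*, if $S(u)-\lambda u$ has a local maximum at $u=v$.

*Step 1: if $v$ is supported, $S$ is concave on $[0,v]$.* Suppose not. The least concave majorant of $S$ on $[0,v]$ then agrees, on some interval $[a,c]$, with an affine function $\ell$ of slope $\kappa$. Here $S\le\ell$ on $[0,v]$, with equality at $a$ and $c$ and strict inequality between them.

We have $S\le\ell$ on $[0,c+\delta]$ for some $\delta>0$. This is clear if $c<v$. If $c=v$, the Chord Lemma at $u=a$ shows that the supporting slope $\lambda$ satisfies $\lambda\le\kappa$. Just to the right of $v$, therefore, $S(u)\le S(v)+\lambda(u-v)\le\ell(u)$.

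Fix $a'\in(a,c)$ and put

$$g(u)=S(u)-\ell(u)-\varepsilon(u-a).$$

For small $\varepsilon>0$, both $g(a')$ and $g(c+\delta)$ are less than $g(c)$. So $g$ has a local maximum at some $u^*\in(a',c+\delta)$, which is supported with slope $\kappa+\varepsilon$. The Chord Lemma gives $g(a)\le g(u^*)$. This is impossible, because $g(a)=0$ and $g(u^*)\le-\varepsilon(u^*-a)<0$.

*Step 2: the threshold $v_2$.* Let $v_2$ be the supremum of the supported points, or $0$ if there are none. By Step 1, $S$ is concave on $[0,v_2]$, and by (A) it is continuously differentiable on $(0,v_2)$.

If $S$ were not strictly convex on $[v_2,\infty)$, then $S$ minus one of its chords would attain its maximum at an interior point. That point would be supported and larger than $v_2$, which is impossible. If $v>v_2$ and $S''(v)\le0$, the Chord Lemma would put $S$ below its tangent on $[v_2,v]$, against strict convexity. This proves iii).

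*Step 3: two estimates.* Let $z$ be optimal at $v\in(0,v_2)$, and let $\lambda=S'(v)$. By concavity, $z$ maximises $L_\lambda$ on the whole ball of squared radius $v_2$. In particular,

$$L_\lambda(z+d)=L_\lambda(z)-d^TNd+C(d)$$

for a symmetric matrix $N$. Choose $\rho>0$ with $(\sqrt v+\rho)^2\le v_2$, and set

$$\bar v=v+\rho^2/2,\qquad \Delta=S'(v)-S'(\bar v)\ge0. \tag{2}$$

For $|d|=\rho$, both points $z\pm d$ lie in the ball, so $|C(d)|\le d^TNd$.

The maximum of $L_{\lambda-\Delta}$ on the ball is $S(\bar v)-(\lambda-\Delta)\bar v$, which is at most $L_\lambda(z)+\Delta\bar v$. Averaging $L_{\lambda-\Delta}$ over the two points $z\pm d$ gives

$$L_\lambda(z)-d^TNd+\Delta(v+\rho^2)\le L_\lambda(z)+\Delta\bar v.$$

By homogeneity, for every $d$,

$$|C(d)|\le\frac{|d|}{\rho}\,d^TNd,\qquad d^TNd\ge\frac\Delta2|d|^2. \tag{3}$$

*Step 4: the threshold $v_1$.* Suppose $\Delta>0$, so that $N$ is positive definite. The implicit function theorem gives, for $\mu$ near $\lambda$, an analytic family $z_\mu$ of non-degenerate local maxima of $L_\mu$, with $z_\lambda=z$ and

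$$\frac{d}{d\mu}|z_\mu|^2\Big|_{\mu=\lambda}=-2z^TN^{-1}z<0.$$

For $u$ near $v$, any portfolio optimal at $u$ is a local maximum of $L_{S'(u)}$. By (B) it equals $z_{S'(u)}$. Thus $S'$ is locally the inverse of $\mu\mapsto|z_\mu|^2$, and the assertions of ii) hold near $v$.

It follows that $S'$ cannot be constant on an interval $(a,c)$, with $c<v_2$, and smaller to the right of $c$. Otherwise a point $v$ slightly below $c$ would have $\Delta>0$, and hence $S''(v)<0$.

So there is $v_1\le v_2$ such that $S'$ is strictly decreasing on $(0,v_1)$ and constant on $(v_1,v_2)$. For $v<v_1$ we always have $\Delta>0$, which proves ii). By (A), the affine and strictly convex parts join convexly, which completes i).

*Step 5: the extreme cases.* If $b\neq0$, then $S(v)-S(0)=|b|\sqrt v+O(v)$ is not convex near $0$, so $v_1>0$. If $b=0$, then

$$S(v)=P(0)+\max_{|e|=1}\{Q(e)v+|C(e)|v^{3/2}\} \tag{4}$$

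is convex, so $v_1=0$.

If $C\ne0$, then $S$ grows like $v^{3/2}$, so $v_2<\infty$. If $C=0$, let $z$ be optimal at $v>0$, with Lagrange multiplier $\lambda$. The quadratic form $L_\lambda(z+d)-L_\lambda(z)$ is non-positive along every chord from $z$, hence everywhere. Every $v>0$ is then supported, as in the classical trust-region theory. ∎

## 4. The two arcs

### 4.1 The concave arc

The first restriction is that marginal skewness must be a convex function of $v^{1/4}$.

**Proposition 2:** *Let $0<v<v_1$. THEN*

$$4vS'''(v)+3S''(v)\ge0. \tag{5}$$

*Conversely, at any $v>0$, any values of $S,S',S'',S'''$ with $S''<0$ and strict inequality in (5) occur in a market with two risky assets.*

*Proof:* Let $z(u)$ be the optimal path. Write its tangent line at $u=v$ as $z_0+\sigma e$, where $e=z'(v)/|z'(v)|$ and $z_0\perp e$. Since $2z\cdot z'=1$, we have $z(v)=z_0+\sqrt\omega\,e$ with $0<\omega\le v$.

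The point $\tilde z(u)=z_0+\sqrt{u-v+\omega}\,e$ has squared norm $u$, and agrees with $z(u)$ to first order at $v$. As $z(u)$ is a critical point of $L_{S'(u)}$,

$$S(u)-P(\tilde z(u))=O(|z(u)-\tilde z(u)|^2)=O((u-v)^4).$$

Write $P(z_0+\sigma e)=c_0+c_1\sigma+c_2\sigma^2+c_3\sigma^3$. The first three derivatives of $S$ at $v$ are then those of $c_0+c_1t^{1/2}+c_2t+c_3t^{3/2}$ at $t=\omega$. Hence

$$4\omega S'''(v)+3S''(v)=\frac{3(c_1+c_3\omega)}{4\omega^{3/2}}. \tag{6}$$

The right-hand side is non-negative, because $z_0-\sqrt\omega\,e$ lies on the same sphere as $z(v)$ and cannot have higher skewness. Since $S''<0$, this forces $S'''>0$, and $\omega$ may be increased to $v$.

For the converse, choose a cubic polynomial $P$ in one variable such that $P(\sqrt u)$ has the prescribed value and three derivatives at $v$. Identity (6), with $\omega=v$, gives $c_1+c_3v>0$. Therefore $P(\sqrt u)>P(-\sqrt u)$ near $v$, and there $S(u)=P(\sqrt u)$. ∎

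The second restriction bounds the derivatives of all orders at once. Recall that $z_\mu$ is the optimal portfolio at which $S'=\mu$.

**Proposition 3:** *Let $0<v<v_1$ and $\lambda=S'(v)$. Let $0<\rho\le\sqrt v$ satisfy $(\sqrt v+\rho)^2\le v_2$, and define $\Delta$ by (2). THEN:*

*i) $\mu\mapsto z_\mu$ extends holomorphically to the disc $|\mu-\lambda|<\Delta\rho/(96\sqrt v)$, on which $|z_\mu-z_\lambda|\le\rho/24$.*

*Moreover:*

*ii) if frontiers $S_j$, of markets with any numbers of assets, converge uniformly on an open interval $I\subset(0,\infty)$ to a strictly concave function $f$, then $f$ is real analytic on $I$.*

*Proof:* i) Put $\theta=\sqrt{2/\Delta}$ and $\|d\|=(\bar d^{\,T}Nd)^{1/2}$ for $d\in\mathbb C^m$. By (3), we have $|d|\le\theta\|d\|$ and $\|N^{-1}d\|\le\theta|d|$. For real $d$ we also have $|C(d)|\le\kappa\|d\|^3$, with $\kappa=\theta/\rho$.

On a real Hilbert space, a symmetric trilinear form has the same norm as its cubic form (Banach, 1938). Let $C(\cdot,\cdot,\cdot)$ be the trilinear form of $C$. Splitting into real and imaginary parts, we obtain for complex $d,e$

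$$\|N^{-1}C(d,e,\cdot)\|\le2\kappa\|d\|\,\|e\|.$$

The point $z_\lambda+d$ is critical for $L_{\lambda+\zeta}$ exactly when $d$ is a fixed point of

$$\Phi(d)=N^{-1}\left[\tfrac32C(d,d,\cdot)-\zeta(z_\lambda+d)\right].$$

Let $\delta=1/(24\kappa)$ and $|\zeta|<\Delta\rho/(96\sqrt v)$. On the ball $\|d\|\le\delta$, the Lipschitz constant of $\Phi$ is at most

$$6\kappa\delta+|\zeta|\theta^2\le\tfrac14+\tfrac1{48}<\tfrac12.$$

Also $\|\Phi(0)\|\le|\zeta|\theta\sqrt v\le\delta/2$. So $\Phi$ is a contraction of the ball into itself.

The fixed point is a uniform limit of the iterates, and hence holomorphic in $\zeta$. It satisfies $|d|\le\theta\delta=\rho/24$, and equals $z_{\lambda+\zeta}-z_\lambda$ for small real $\zeta$.

ii) Each compact subinterval of $I$ lies below the threshold $v_1$ of $S_j$ for all large $j$. Otherwise infinitely many $S_j$, and hence $f$, would be convex on a subinterval of $I$.

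By concavity, the derivatives $S_j'$ are locally uniformly bounded. By (5) they are convex functions of $u^{1/4}$, so they are locally equi-Lipschitz. Consequently $f'$ exists, is locally Lipschitz, and is the locally uniform limit of the $S_j'$.

Fix $v\in I$ and a small $\rho$. The numbers $\Delta_j$ in (2) tend to a positive limit, because $f$ is strictly concave. The inverse of $S_j'$ is the function $\mu\mapsto z_\mu^Tz_\mu$. By i), these inverses extend to a fixed disc around $f'(v)$, where they are holomorphic and bounded by $(\sqrt v+\rho/24)^2$.

By Vitali's theorem, the inverse of $f'$ is analytic near $f'(v)$. Its derivative does not vanish, since $f'$ is Lipschitz. Hence $f'$ is analytic near $v$. ∎

### 4.2 The convex arc

Since $S$ is semialgebraic, it is analytic at all but finitely many points. At such points of the convex arc, the possible local shapes can be described completely.

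**Proposition 4:** *Let $f$ be real analytic near $v_0>0$. THEN the following are equivalent:*

*i) some market, at some mean, has $v_2<v_0$ and $S=f$ near $v_0$;*

*ii) $f$ is algebraic and $f''(v_0)>0$.*

*Proof:* That i) implies ii) follows from semialgebraicity and Proposition 1 iii). Assume ii). It suffices to find a cubic polynomial $P$ with $S=f$ near $v_0$, since $v_2<v_0$ is then automatic.

We may rescale $z$, multiply $P$ by a positive number, and add to it a constant and a multiple of $|z|^2$. These operations allow us to assume

$$v_0=2,\qquad f(2)=2,\qquad f'(2)=1,\qquad f''(2)=\tfrac12 .$$

*Step 1: a change of unknown function.* Define

$$J(v,s)=\frac{f(v)^2}{v-s}-(1+s)^2 .$$

At $(2,1)$, both $J$ and its gradient vanish, and its Hessian is $\begin{pmatrix}4&-4\\-4&6\end{pmatrix}$, which is positive definite. Choose a small closed box $U\times U'$, centred at $(2,1)$, on which $v>s$ and the Hessian stays positive definite. Set

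$$\varphi(a)=\min_{U\times U'}\{J(v,s)-a(s-1)\}.$$

For small $a$, the minimiser $(v(a),s(a))$ is interior and analytic in $a$. It equals $(2,1)$ at $a=0$, and $v'(0)=\tfrac12$. Thus $\varphi$ is analytic and algebraic near $0$, with $\varphi(0)=0$. On the box,

$$(v-s)\left[(1+s)^2+a(s-1)+\varphi(a)\right]\le f(v)^2, \tag{7}$$

with equality at $(v(a),s(a))$.

*Step 2: the market.* Apply the Value Lemma to $\varphi$. For $w=(w_0,w_1,w_2)\in\mathbb R\times\mathbb R\times\mathbb R^k$ and $\eta>0$, consider the quartic polynomial

$$h(w)=(1+|w|^2)^2+\eta w_1(|w|^2-1)+B(\eta w_1,\eta w_2).$$

Since $B(0,0)=0$, its coefficients tend to those of $(1+|w|^2)^2$ as $\eta\to0$.

In the basis of monomials of degree at most two, $(1+|w|^2)^2$ has a diagonal, positive definite Gram matrix. Every monomial of degree at most four is a product of two basis monomials. So, for small $\eta$, the polynomial $h$ also has a positive definite Gram matrix. That is, $h=|q|^2$ for a vector $q(w)$ of polynomials of degree at most two.

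Take $z=(w,W)$, with one coordinate of $W$ for each coordinate of $q$, and let

$$P(w,W)=W\cdot q(w).$$

This polynomial has degree at most three. Maximising first over $W$ shows that $S\ge0$ and

$$S(v)^2=\max_{|w|^2\le v}(v-|w|^2)\,h(w). \tag{8}$$

*Step 3: the upper bound.* Write $s=|w|^2$, and let $v$ be close to $2$ and $\eta$ small. If $s\in U'$, the Value Lemma and (7), with $a=\eta w_1$, give $(v-s)h(w)\le f(v)^2$.

On $[0,3]$, the function $(2-s)(1+s)^2$ attains its maximum $4=f(2)^2$ only at $s=1$. By compactness, the same bound therefore holds for $s\notin U'$, once $|v-2|$ and $\eta$ are small enough. Fix such an $\eta$.

*Step 4: equality.* As $v'(0)\ne0$, every $v$ close enough to $2$ equals $v(a)$ for an $a$ so small that $a^2+|\xi(a)|^2\le\eta^2s(a)$. Take $w_1=a/\eta$ and $w_2=\xi(a)/\eta$, and choose $w_0$ so that $|w|^2=s(a)$. Then $(v-|w|^2)h(w)=f(v)^2$. By (8), $S=f$ near $2$. ∎

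## 5. Examples and further insights

With two risky assets, take $P(z)=9z-6z^2+z^3$. Then $S(v)=\sqrt v\,(\sqrt v-3)^2$ and $v_1=v_2=3$. Skewness rises to $4$ at $v=1$, falls to $0$ at $v=9$, and regains the value $4$ only at $v=16$. For $9<v<16$, more variance buys more skewness at the margin, yet all these portfolios are dominated. No local duality argument can detect this.

All three regimes of Proposition 1 can coexist. On $\mathbb R^3$, let $P(z)=z_1-z_1^2-z_3^2+z_3^3$, which does not involve $z_2$. Then $S=\sqrt v-v$ on $[0,\frac14]$ and $S=\frac14$ on $[\frac14,1]$. Hence $v_1=\frac14$ and $1\le v_2<\infty$.

Proposition 3 ii) has no convex counterpart. For $P(z)=\sum_j(q_jz_j^2+c_jz_j^3)$ with $c_j\ge0$, we have

$$S(v)=v\max_j(q_j+c_j\sqrt v),$$

which can have many corners. All of them lie on the convex part, as they must.

Both the degree of $P$ and the freedom of positions are essential. The quartic $z^3-z^4$ gives $v^{3/2}-v^2$, which is first convex and then concave. The cubic $z_1^3$ on $\mathbb R^2$, under the position limit $|z_1|\le1$, gives $\min(v,1)^{3/2}$, which has a concave corner after a convex arc.

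Finally, the threshold can be hard to locate. Let $P(z_0,z)=z_0+C(z)$ and $c=\max_{|z|=1}C(z)>0$. Then

$$S(v)=\max_{0\le s\le v}\{\sqrt{v-s}+cs^{3/2}\}.$$

By rescaling, $cv_2$ is a positive absolute constant. Finding $v_2$ thus amounts to finding the spectral norm of a symmetric tensor, which is NP-hard (Hillar and Lim, 2013). Below $v_1$, on the other hand, each optimal portfolio is the only local maximum of its Lagrangian, so the semidefinite method of Ahmadi and Zhang (2022) applies to it.

## 6. The efficient frontier

We now return to the objects of Athayde and Flôres (2004). Let $E$ be the set of $v$ such that $S(u)<S(v)$ for all $u<v$. These are the excess variances of the portfolios not dominated by another one *with the same mean*.

Let $F(R)$, for $0<R<\sqrt{A_0}$, be the highest skewness at mean $R$ and unit variance. The graph of $y_3=F^{1/3}$ is the upper isovariance curve. Call a local maximum of $F$ with $F>0$ a *peak*. Call it *sharp* if $y_3$ is twice differentiable there and $y_3''<-y_3/R^2$.

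**Proposition 5:** *Take any market. THEN:*

*i) at each mean, $E$ is an interval or a union of two intervals, and the latter can occur;*

*ii) at each mean, the minimum variance has at most one jump as the required skewness rises from that of the Markowitz portfolio;*

*iii) as a function of $R^2$, the ratio $F(R)/R$ is strictly convex, then affine, then strictly concave, where some of these parts may be absent;*

*iv) no peak has a higher mean than a sharp peak, so at most one peak is sharp.*

*Proof:* If $v_2=\infty$, then $S$ is concave and $E$ is an interval. Otherwise, let $a$ be the smallest maximiser of $S$ on $[0,v_2]$. Concavity gives $E\cap[0,v_2]=[0,a]$. By convexity, a point $v>v_2$ belongs to $E$ exactly when $S(v)>S(a)$, and such points form a half-line. The first example of section five has $E=[0,1]\cup(16,\infty)$. This proves i).

On the segment from $0$ to $z$, the polynomial $P$ takes all values between $P(0)$ and $P(z)$. The least excess variance with skewness $s\ge S(0)$ is therefore $\min\{v:S(v)\ge s\}$. This is the inverse of the restriction of $S$ to $E$, which gives ii).

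Now let $S$ be the frontier at unit mean, and put $\tau=R^2$. By homogeneity,

$$F(R)/R=\tau\,S(1/\tau-1/A_0).$$

This perspective transformation preserves strict convexity, affinity and strict concavity, and reverses the order of the intervals. Hence iii) follows from Proposition 1.

Differentiating twice shows that $S''$ has the sign of $R^2F''-3RF'+3F$. At a sharp peak this equals $3y_3^2(R^2y_3''+y_3)<0$. So the peak and all higher means correspond to points of $(0,v_1)$, where $S''<0$.

Suppose there were a second peak at a higher mean. By concavity of $F/R$ in $\tau$, the function $F$ would be positive between the two peaks. At an interior minimum between them we would have $F>0$, $F'=0$ and $F''\ge0$, and hence $S''>0$. This contradiction proves iv). ∎

## 7. Conclusions

With unrestricted short sales and a fixed mean, variance buys skewness first at a diminishing rate and later at an increasing one. One phase may be missing and an affine stretch may separate them, but the order is never reversed. Every corner of the frontier and every jump of the optimal weights lies outside the interior of the strictly concave phase.

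Some questions remain. Proposition 4 is local, and the number of assets it uses depends on the curve. On the concave arc we have a sharp third-order condition and dimension-free analyticity, but no complete list of local shapes. Nor have we determined which concave and convex arcs can be joined into one frontier.

## Appendix

*Proof of the Value Lemma in section 2:*

The first step is a one-variable form of a classical reduction (Artin and Mazur, 1965). The last uses a squared-gradient penalty in the manner of Di Pillo and Grippo (1979). For a related representation of semialgebraic functions by bilevel programmes, see Bolte et al. (2024).

Choose a non-zero polynomial $\Pi(a,t)$, of least degree in $t$, with $\Pi(a,\varphi(a))\equiv0$. Then $\Pi_t(a,\varphi(a))$ is not identically zero. Let $e\ge0$ be its order of vanishing at $0$. Write

$$\varphi(a)=T(a)+a^ep(a),$$

where $T$ is the Taylor polynomial of degree $e$ and $p(0)=0$.

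Taylor's formula shows that $\Pi_t(a,T(a))$ has order exactly $e$, and that $\Pi(a,T(a))=O(a^{2e+1})$. Consequently

$$H(a,p)=a^{-2e}\,\Pi(a,T(a)+a^ep)$$

is a polynomial, with $H(0,0)=0$, $H_p(0,0)\ne0$ and $H(a,p(a))\equiv0$.

Introduce a new variable for each monomial in $(a,p)$ of degree between two and a sufficiently large bound. Define it by an equation expressing it as $a$ or $p$ times the variable of a monomial of one degree less. Let $\pi$ collect $p$ and the new variables. Then $H$ and $T(a)+a^ep$ become affine functions of $(a,\pi)$; call the second one $g$.

The equation $H=0$ and the defining equations form a square system $G(a,\pi)=0$ of degree at most two. At the origin, each defining equation has its own new variable as linear part, and $H_p\ne0$. So $G_\pi(0,0)$ is invertible. The local solution $\pi(a)$ satisfies $\pi(0)=0$ and $g(a,\pi(a))=\varphi(a)$.

The polynomial $\Lambda=g+\mu\cdot G$ has degree at most three. For small $a$, it has a critical point in $(\pi,\mu)$ at $\pi(a)$ and $\mu(a)=-(G_\pi^T)^{-1}g_\pi$, with critical value $\varphi(a)$. At $a=0$, its Hessian in these variables is

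$$A=\begin{pmatrix}*&G_\pi^T\\G_\pi&0\end{pmatrix},$$

which is invertible. Put $\xi=(\pi,\mu-\mu(0))$, let $\xi(a)$ be the critical point, and define

$$B=\Lambda-K\,|\nabla_\xi\Lambda|^2 .$$

This polynomial has degree at most four. At $\xi(a)$, its value is $\varphi(a)$ and its gradient in $\xi$ vanishes. At the origin, its Hessian in $\xi$ is $A-2KA^2$, which is negative definite for large $K$. Hence $B$ is strictly concave in $\xi$ near the origin, and attains its maximum $\varphi(a)$ at $\xi(a)$. ∎
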